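\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[top=3cm,bottom=3cm,left=3cm,right=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\begin{document}

\noindent
{\Large\bf Tests of symmetry based on extremal order statistics: non-local large deviations, exact slopes and the choice of order}

\bigskip

\noindent
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\it\small Abstract. Nikitin and Ahsanullah introduced integral and Kolmogorov-type tests of symmetry of each order $k\ge2$ and found their Bahadur slopes near the hypothesis. For every fixed $k$ and every level between zero and the limiting maximum of the statistic, we find the null tail probability up to a factor $1+o(1)$ for the integral test and up to a bounded factor for the Kolmogorov-type test. This gives the exact slopes against all continuous alternatives. We also prove that the local efficiencies under shifts decrease with $k\ge3$, as conjectured, for a class of laws containing the normal, logistic, Laplace and Cauchy laws. This fails for some log-concave laws, and for the integral tests the ranking is reversed under large Cauchy shifts.}

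\section{Introduction}

\noindent Following a suggestion of Linnik \cite{Lin}, a characterization of a family of laws can be turned into a test by comparing the empirical versions of its two sides. Let $X_1,\dots,X_n$ be i.i.d. with a continuous df $F$. For the hypothesis of symmetry
$$
H_0:\ F(x)+F(-x)=1\quad\text{for all }x,
$$
this was first done by Baringhaus and Henze \cite{BH}. Nikitin \cite{N96,N10} studied the efficiency of their Kolmogorov-type test, and Litvinova \cite{Lit} added an integral test. A whole sequence of characterizations is due to Ahsanullah \cite{Ah}:

\smallskip
{\it Let $k\ge2$. An absolutely continuous df $F$ satisfies $H_0$ iff $|\min(X_1,\dots,X_k)|$ and $|\max(X_1,\dots,X_k)|$ have the same law.}
\smallskip

Nikitin and Ahsanullah \cite{NA} derived two statistics from it. For a set $B$ of $k$ indices put
$$
\Xi(B,t)={\bf 1}\{|\min_{i\in B}X_i|<t\}-{\bf 1}\{|\max_{i\in B}X_i|<t\}.
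$$
Their statistics {\it of order $k$}, whose large values are significant, are
$$
I_n^{(k+1)}=\frac1n\binom{n-1}{k}^{-1}\sum_{l=1}^n\sum_{B\not\ni l}\Xi(B,|X_l|),\qquad
D_n^{(k)}=\sup_{t>0}\Big|\binom nk^{-1}\sum_B\Xi(B,t)\Big|.
$$
We usually write $I_n$ and $D_n$.

The results of \cite{NA} are local. They rest on the theorems of \cite{NP,N10}, which give the logarithmic asymptotics of $\PP(I_n\ge a)$ and $\PP(D_n\ge a)$ for sufficiently small $a$, and they yield the leading term of the Bahadur slope as a shift tends to zero. From the numerical values for $k\le4$ it was conjectured in \cite{NA} that the efficiency under shifts deteriorates as $k$ grows; see also the survey \cite{N17}. Later work treated skew and locally most favorable alternatives \cite{BN}, central order statistics \cite{MO16} and an unknown center \cite{MO19}, again by local efficiency. The tables in \cite{BMNO} contain non-location alternatives for which order 4 is slightly ahead of order 2.

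For arbitrary $a$, the large deviation principle for $U$-statistics \cite{EL} leads to an entropy minimization problem. To go beyond logarithmic asymptotics one usually assumes that its solution is unique and non-degenerate \cite{Bol}, or assumes precise information on the generating function \cite{CS,Jou}. For $k\ge4$ the functional to be minimized here contains a concave term, so these properties are not evident.

We prove that they hold for every fixed $k$ on the whole interval $0<a<(k-1)/(k+1)$. As a result we obtain the asymptotics of $\PP(I_n\ge a)$ itself, with the constant, in the form found by Bahadur and Ranga Rao \cite{BR} for sums (Theorem~\ref{thI}). For $0<a<1-2^{1-k}$ we find $\PP(D_n\ge a)$ up to a bounded factor (Theorem~\ref{thD}). The exact slopes against all continuous alternatives follow. We then turn to the conjecture. It is true for all orders under a tail condition which covers the three laws considered in \cite{NA}, and false without restrictions (Theorem~\ref{thloc}). Under large Cauchy shifts the integral tests are ranked in the opposite way (Theorem~\ref{thC}).

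We recall what is needed from Bahadur's theory \cite{Bah,N95}. The exact slope of a sequence of statistics $T_n$ is the a.s. limit of $-2n^{-1}\ln(P\text{-value})$ under the alternative. {\it If $T_n\to b$ a.s. under the alternative, and $n^{-1}\ln\PP(T_n\ge a)\to-h(a)$ under $H_0$ for $a$ near $b$, with $h$ continuous, then the exact slope is $2h(b)$.} The slope is at most twice the Kullback--Leibler distance from the alternative to $H_0$, and in case of equality the test is called Bahadur optimal. Under a shift $\theta\to0$ of a symmetric density $f$ with Fisher information $I(f)$, a slope $\sim\ell\theta^2$ corresponds to the local efficiency $\ell/I(f)$.

Below $\PP$ and $\E$ refer to $H_0$, and $c,C$ are positive constants which may depend on $k$ and change from line to line.

\section{Reduction to a random walk, and the cases $k=2,3$}

\noindent As for the classical Smirnov--Butler test \cite{But}, arrange the sample by decreasing absolute value and let $\eps_1,\dots,\eps_n$ be the signs in this order. Under $H_0$ they are independent and uniform on $\{-1,1\}$. Let $P_j$ and $N_j$ count the plus and minus signs among the first $j$, and put $S_j=P_j-N_j$.

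Suppose that exactly $j$ observations satisfy $|X_i|\ge t$. A subsample has $|\max|<t$ iff it contains no point of $[t,\infty)$ and is not contained in $(-\infty,-t]$. There are $\binom{n-P_j}k-\binom{N_j}k$ such subsamples of size $k$. For $|\min|<t$ the roles of $P_j$ and $N_j$ are exchanged.

On the triangle $\Delta=\{(r,x):|x|\le r\le1\}$ we shall also use the coordinates $p=(r+x)/2$, $q=(r-x)/2$. Define the polynomials
$$
g_m(u)=1-\binom mk^{-1}\Big[\binom{mu}k+\binom{m-mu}k\Big],\qquad V_m(r,x)=g_m(p)-g_m(q).
$$
From now on $m=n-1$. Applying the above count to the sample with $X_l$ deleted, and to the full sample, we get
\begin{equation}\label{rep}
T:=nI_n=\sum_{j=0}^{m-1}V_m\Big(\frac jm,\frac{S_j}m\Big),\qquad
D_n=\max_{0\le j\le n}\Big|V_n\Big(\frac jn,\frac{S_j}n\Big)\Big|.
\end{equation}
The term $j=m$ is omitted from the sum because $V_m(1,x)=0$.

For $k=2,3$ one has $g_m(u)=km\,u(1-u)/(m-1)$. Therefore
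$$
I_n^{(4)}=\tfrac32I_n^{(3)},\qquad D_n^{(3)}=\tfrac32D_n^{(2)},\qquad
I_n^{(3)}=\frac13\binom n3^{-1}\sum_{i=1}^n\binom{n-i}2\eps_i .
$$
So the tests of orders 2 and 3, found to be locally equivalent in \cite{NA}, are identical. The integral one is a linear signed rank test, and for such tests non-local slopes go back to Klotz \cite{Kl}. For $k\ge4$ the statistic is not linear in the signs.

For any $k$, expansion of the binomial coefficients gives $V_m=V+U/m+O(m^{-2})$, coefficient by coefficient, where
\begin{gather*}
g(u)=1-u^k-(1-u)^k,\qquad V(r,x)=g(p)-g(q),\\
U(r,x)=\tfrac12\big[q(1-q)g''(q)-p(1-p)g''(p)\big].
\end{gather*}
Since $g(1-u)=g(u)$ and $g''<0$ on $[0,1]$, on $\Delta$ we have
\begin{equation}\label{Vx}
V_x=\frac{g'(p)+g'(q)}2=\frac12\int_p^{1-q}|g''(u)|\,du,\qquad c(1-r)\le V_x\le C(1-r).
\end{equation}

A {\it path} is a 1-Lipschitz function $x$ on $[0,1]$ with $x(0)=0$. Put
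\begin{gather*}
b(x)=\int_0^1V(r,x(r))\,dr,\qquad K(x)=\int_0^1L(x'(r))\,dr,\\
L(\tau)=\tfrac{1+\tau}2\ln(1+\tau)+\tfrac{1-\tau}2\ln(1-\tau)=\sup_y\,(\tau y-\ln\cosh y).
\end{gather*}
By (\ref{Vx}), $b$ is largest for $x(r)=r$, where it equals $a_*=(k-1)/(k+1)$.

A continuous df $F$ defines a path $x_F$: at $r=1-F(t)+F(-t)$, $t\ge0$, its value is $1-F(t)-F(-t)$. By the Glivenko--Cantelli theorem $\max_j|S_j/n-x_F(j/n)|\to0$ a.s., so that
\begin{equation}\label{lln}
I_n\to b_I:=b(x_F),\qquad D_n\to b_D:=\max_r|V(r,x_F(r))|\qquad\text{a.s.}
\end{equation}
The derivative $x_F'$ is the conditional mean of the sign of $X_1$ given $|X_1|$. By the chain rule for relative entropy, $K(x_F)$ is thus the Kullback--Leibler distance from $F$ to $H_0$.

\section{Integral tests in the general case}

\noindent As in the variational approach of \cite{N95,NP}, we look for the paths maximizing $\lambda b(x)-K(x)$. The Euler equations are
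\begin{equation}\label{euler}
x'=\tanh y,\qquad y'=-\lambda V_x(r,x),\qquad y(1)=0 .
\end{equation}
For real $\lambda$ and $\xi$ let $X(r,\xi),Y(r,\xi)$ be the solution with $X(1,\xi)=\xi$. As $|x'|<1$ and $V$ is a polynomial, it exists for all $r$ and is analytic in $(r,\xi,\lambda)$. The main point is that these curves never cross in $\Delta$, however large $\lambda$ is.

\begin{lemma}\label{field}
For each real $\lambda$ and each $(r,x)\in\Delta$ there is exactly one $\xi$ with $X(r,\xi)=x$, and $X_\xi(r,\xi)>0$ for this $\xi$.
\end{lemma}

\begin{proof}
The system is invariant under $(x,y,\lambda)\mapsto(-x,-y,-\lambda)$, so let $\lambda\ge0$. A root $\xi$ exists because $|X(r,\xi)-\xi|\le1$. Fix one. The corresponding curve stays in $\Delta$ on $[r,1]$. Along it put
$$
\tau=\tanh Y,\qquad J=X_\xi,\qquad \beta=\frac{\lambda V_x}{1-\tau},\qquad Q=\beta J-Y_\xi .
$$
Then $J'=(1-\tau^2)Y_\xi$, $Y_\xi'=-\lambda V_{xx}J$, $J(1)=1$ and $Q(1)=0$. Moreover $V_{xx}=\frac14(g''(p)-g''(q))$, $p'=(1+\tau)/2$, $q'=(1-\tau)/2$ and $\tau'=-(1-\tau^2)\lambda V_x$. Hence
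$$
\beta'=\frac\lambda4\Big[g''(p)\frac{1+\tau}{1-\tau}+g''(q)\Big]-(1-\tau^2)\beta^2 .
$$
In $Q'$ the terms with $g''(q)$ cancel, and we obtain
$$
Q'+(1-\tau^2)\beta Q=\frac{\lambda g''(p)}{2(1-\tau)}\,J .
$$
Suppose that $J$ has a zero in $[r,1]$, and let $r_0$ be the largest one. On $[r_0,1]$ the right-hand side is non-positive. As $Q(1)=0$, this gives $Q\ge0$ there. Consequently
$$
J'=(1-\tau^2)(\beta J-Q)\le(1-\tau^2)\beta J\quad\text{on }[r_0,1],
$$
and $J(r_0)=0$ implies $J(1)\le0$, a contradiction. So $X(r,\cdot)-x$ has a positive derivative at each of its zeros, and therefore has only one zero.
\end{proof}

In particular (\ref{euler}) has a unique solution $(x_\lambda,y_\lambda)$ with $x_\lambda(0)=0$. We write $J_\lambda(r)$ for $X_\xi$ along this solution. For $(r,x)\in\Delta$ and the $\xi$ of Lemma~\ref{field} define
$$
W(r,x)=\int_r^1\big[\lambda V(s,X(s,\xi))-L(\tanh Y(s,\xi))\big]ds,\qquad \Lambda(\lambda)=W(0,0).
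$$
By the implicit function theorem $W$ is analytic in $(r,x,\lambda)$ on $\Delta\times\mathbb R$, boundary included. The $\xi$-derivative of the integrand is $-(YX_\xi)'$, so that $W_x=Y$. Differentiation in $r$ with $\xi$ fixed then gives the Hamilton--Jacobi equation
\begin{equation}\label{HJ}
W_r+\ln\cosh W_x+\lambda V=0,\qquad W(1,x)=0 .
\end{equation}
Along any path, $\frac d{dr}W=x'W_x-\ln\cosh W_x-\lambda V\le L(x')-\lambda V$, with equality iff $x'=\tanh W_x$. The only path solving this equation is $x_\lambda$. Integrating, we get
\begin{equation}\label{var}
\lambda b(x)-K(x)\le\Lambda(\lambda),\quad\text{with equality iff }x=x_\lambda .
\end{equation}
Thus $\Lambda$ is convex, $\Lambda'(\lambda)=b(x_\lambda)\le a_*$ and $\Lambda'(0)=0$. The path $x(r)=r$ gives $\Lambda(\lambda)\ge\lambda a_*-\ln2$, so $\Lambda'(\lambda)\to a_*$ as $\lambda\to\infty$.

We now use $W$ to change the measure, a device familiar from stochastic control \cite{FS}. Define the positive continuous function
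$$
A(\lambda)=J_\lambda(0)^{-1/2}\exp\Big(\lambda\int_0^1U(r,x_\lambda(r))\,dr-\Lambda(\lambda)\Big).
$$

\begin{lemma}\label{mgf}
$\E e^{\lambda T}=e^{n\Lambda(\lambda)}(A(\lambda)+o(1))$, uniformly on bounded sets of real $\lambda$.
\end{lemma}

\begin{proof}
In the sums below $0\le j<m$, and functions are evaluated at $(j/m,S_j/m)$. Let $\tilde\PP$ be the law of the signs under which $\eps_{j+1}$ has conditional mean $\tanh W_x$ given the past. Then $\ln(d\tilde\PP/d\PP)=\sum_j(\eps_{j+1}W_x-\ln\cosh W_x)$. Expand the increments of $mW(j/m,S_j/m)$ to second order, add them, and use (\ref{rep}) and (\ref{HJ}). Uniformly in the signs,
\begin{gather*}
\lambda T=m\Lambda(\lambda)+\ln\frac{d\tilde\PP}{d\PP}+\Gamma_n+O(1/m),\\
\Gamma_n=\frac1m\sum_j\Big[\lambda U+\tfrac12\big(W_{rr}+2\eps_{j+1}W_{rx}+W_{xx}\big)\Big].
\end{gather*}
Under $\tilde\PP$ the difference between $S_j/m$ and the sum of its conditional drifts is a martingale, whose maximal absolute value is $O(m^{-1/2})$ in $L^2$. Since $\tanh W_x$ is Lipschitz, Gronwall's inequality gives the same bound for $\max_j|S_j/m-x_\lambda(j/m)|$. The martingale sum $m^{-1}\sum_j(\eps_{j+1}-\tanh W_x)W_{rx}$ is also $O(m^{-1/2})$ in $L^2$. Hence the bounded variables $\Gamma_n$ converge in $\tilde\PP$-probability, uniformly for bounded $\lambda$, to
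$$
\Gamma=\int_0^1\Big[\lambda U+\tfrac12\big(W_{rr}+2\tau W_{rx}+W_{xx}\big)\Big]dr,
$$
taken along $x_\lambda$ with $\tau=x_\lambda'$. Therefore $\E e^{\lambda T}=e^{m\Lambda(\lambda)}(e^\Gamma+o(1))$.

By (\ref{HJ}), $W_{rx}=-\tau W_{xx}-\lambda V_x$ and $W_{rr}=-\tau W_{rx}-\lambda V_r$. Also $W_{xx}=Y_\xi/X_\xi$. Thus
$$
W_{rr}+2\tau W_{rx}+W_{xx}=(1-\tau^2)W_{xx}-\lambda(V_r+\tau V_x)=\frac d{dr}\big(\ln J_\lambda-\lambda V\big).
$$
As $V$ vanishes at both ends of the path and $J_\lambda(1)=1$, we get $e^\Gamma=A(\lambda)e^{\Lambda(\lambda)}$.
\end{proof}

Let $\PP_\lambda$ have density $e^{\lambda T}/\E e^{\lambda T}$ with respect to $\PP$. The signs are in general dependent under $\PP_\lambda$. We bound the characteristic function of $T$ by conditioning on all but a small block of them.

\begin{lemma}\label{cf}
For each $M\ge1$ there is $C$ such that $|\E_\lambda e^{itT}|\le C(1+\sqrt n|t|)^{-3/2}$ for $0\le\lambda\le M$, $|t|\le M$ and all large $n$.
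\end{lemma}

\begin{proof}
Formula (\ref{rep}) extends $T$ to a polynomial on the cube $[-1,1]^m$. By (\ref{Vx}), on this cube
$$
c(1-i/m)^2-C/m\le\partial_iT\le C(1-i/m)^2+C/m .
$$
Choose $\delta>0$ so small that, for large $m$ and some $c_1>0$, we have $c_1\le\partial_iT\le1/M$ whenever $\delta\le1-i/m\le2\delta$. We may assume that $u=\sqrt n|t|$ exceeds a large constant. Put $d=\lceil nu^{-3/2}\rceil$. As $u\le M\sqrt n$, we have $d\le2nu^{-3/2}$ for large $n$, so $d/m$ is small. Take a set $B$ of $d$ indices in the above range and condition on the signs outside $B$.

By Brouwer's theorem there is a point $\eta$ of the cube such that $\eta_i=\eps_i$ for $i\notin B$ and $\eta_i=\tanh(\lambda b_i)$ for $i\in B$, where $b_i=\partial_iT(\eta)$. Taylor's formula applied to each term of (\ref{rep}) gives
$$
T(\eps)=T(\eta)+\sum_{i\in B}b_i(\eps_i-\eta_i)+R,\qquad |R|\le\frac C{m^2}\sum_{j<m}Z_j^2,\quad Z_j=\sum_{i\in B,\,i\le j}(\eps_i-\eta_i).
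$$
Let $\nu$ be the product law on $\{-1,1\}^B$ with weights proportional to $\exp(\lambda\sum b_i\eps_i)$. Its means are $\eta_i$. The conditional characteristic function of $T$ has modulus
\begin{equation}\label{cond}
\Big|\E_\nu\exp\Big(it\sum_{j\in B}b_j\eps_j+(\lambda+it)R\Big)\Big|\Big/\E_\nu e^{\lambda R}.
\end{equation}
By Hoeffding's lemma $\E_\nu e^{sZ_j}\le e^{ds^2/2}$. Averaging over a Gaussian $s$ gives $\E_\nu e^{\kappa Z_j^2}\le(1-2\kappa d)^{-1/2}$ for $0\le2\kappa d<1$. By Jensen's inequality,
$$
\E_\nu e^{2M|R|}\le\frac1m\sum_{j<m}\E_\nu e^{2MCZ_j^2/m}\le1+C'd/m .
$$
So deleting $R$ changes the numerator and the denominator of (\ref{cond}) by $O(d/m)$. Finally, $|\eta_j|\le\tanh1$ and $c_1|t|\le|tb_j|\le1$ for $j\in B$, whence
$$
|\E_\nu e^{itb_j\eps_j}|^2=1-(1-\eta_j^2)\sin^2(tb_j)\le e^{-ct^2}.
$$
Thus (\ref{cond}) is at most $C(e^{-cdt^2}+d/m)\le C(e^{-c\sqrt u}+u^{-3/2})$, whatever the signs outside $B$ are.
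\end{proof}

We can now state the main result.

\begin{theorem}\label{thI}
Let $k\ge2$ be fixed. Then $\Lambda''>0$ on $[0,\infty)$, and for each $0\le a<a_*$ the equation $b(x_\lambda)=a$ has a unique root $\lambda\ge0$. The function
$$
h_I(a)=\lambda a-\Lambda(\lambda)=K(x_\lambda)
$$
is analytic and strictly convex on $[0,a_*)$, and increases from $0$ to $\ln2$. If $a=a_n$ satisfies $\sqrt n\,a_n\to\infty$ and $\limsup a_n<a_*$, in particular if $a\in(0,a_*)$ is fixed, then under $H_0$
$$
\PP\big(I_n^{(k+1)}\ge a\big)=\frac{A(\lambda)}{\lambda\sqrt{2\pi n\Lambda''(\lambda)}}\;e^{-nh_I(a)}\,(1+o(1)).
$$
\end{theorem}

\begin{proof}
Let $0\le\lambda=\lambda_n\to\lambda_0$, and put $Z=T-n\Lambda'(\lambda)$, $\sigma^2=\Lambda''(\lambda_0)$. By Lemma~\ref{mgf}, $\E_\lambda e^{uZ/\sqrt n}\to e^{\sigma^2u^2/2}$ for real $u$. So $Z/\sqrt n$ is asymptotically $N(0,\sigma^2)$ under $\PP_\lambda$. By Lemma~\ref{cf} the limiting characteristic function vanishes at infinity, hence $\sigma>0$.

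It follows that $\Lambda'$ maps $[0,\infty)$ onto $[0,a_*)$ and has the analytic inverse $h_I'(a)=\lambda$. By (\ref{Vx}) and (\ref{euler}),
\begin{equation}\label{ylow}
y_\lambda(r)\ge c\lambda(1-r)^2,
\end{equation}
so $K(x_\lambda)\to\ln2$ as $\lambda\to\infty$.

For the last assertion we may pass to a subsequence along which the roots $\lambda=\lambda_n$ converge. Note that $\lambda\sqrt n\to\infty$. Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density, and let $\zeta$ be a continuous integrable function whose Fourier transform has compact support. By Lemma~\ref{cf} and dominated convergence,
\begin{align*}
\sqrt n\,\E_\lambda\zeta(Z-z)&=\frac1{2\pi}\int\hat\zeta(u/\sqrt n)\,e^{-iuz/\sqrt n}\,\E_\lambda e^{iuZ/\sqrt n}\,du\\
&=\varphi_\sigma(z/\sqrt n)\int\zeta+o(1)
\end{align*}
uniformly in $z$. The indicator of a bounded interval lies between two such functions whose integrals are arbitrarily close; see, e.g., \cite{Va}. As in Stone's local limit theorem \cite{St}, we conclude that for fixed $\delta>0$, uniformly in $z$,
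$$
\sqrt n\,\PP_\lambda(z\le Z<z+\delta)=\delta\varphi_\sigma(z/\sqrt n)+o(1).
$$
Consequently
$$
\lambda\sqrt n\,\E_\lambda[e^{-\lambda Z};Z\ge0]=e^{O(\delta)}\sum_{l\ge0}\lambda\delta e^{-\lambda\delta l}\big(\varphi_\sigma(\delta l/\sqrt n)+o(1)\big).
$$
The weights $\lambda\delta e^{-\lambda\delta l}$ have total mass $1+O(\delta)$. For each $s>0$ the mass of those with $\delta l>s\sqrt n$ tends to zero, because $\lambda\sqrt n\to\infty$. Letting $n\to\infty$ and then $\delta\to0$, we see that the left-hand side tends to $\varphi_\sigma(0)$. It remains to apply Lemma~\ref{mgf} in the identity
$$
\PP(I_n\ge a)=e^{-n\lambda a}\;\E e^{\lambda T}\;\E_\lambda[e^{-\lambda Z};Z\ge0].\qedhere
$$
\end{proof}

Put $h_I(a)=0$ for $a<0$ and $h_I(a_*)=\ln2$.

\begin{corollary}\label{corI}
Against any continuous $F$ the exact slope of $I_n^{(k+1)}$ is $2h_I(b_I)$. If $0<b_I<a_*$, the test is Bahadur optimal iff $x_F=x_\lambda$ for some $\lambda>0$.
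\end{corollary}

\begin{proof}
For $0<b_I<a_*$ use (\ref{lln}) and Bahadur's theorem. The remaining cases follow from the monotonicity of the tail, since the $P$-value lies in $[2^{-n},1]$. If $\Lambda'(\lambda)=b_I$, then (\ref{var}) says that $h_I(b_I)\le K(x_F)$, with equality iff $x_F=x_\lambda$.
\end{proof}

For example, for $k=2$ we have $y_\lambda(r)=\lambda(1-r)^2$ and $\Lambda(\lambda)=\int_0^1\ln\cosh(\lambda s^2)ds$. The test is Bahadur optimal against the densities
$$
f_0(t)\big[1+{\rm sgn}(t)\tanh\big(\lambda(2F_0(t)-1)^2\big)\big],\qquad\lambda>0,
$$
where $f_0$ is any symmetric density and $F_0$ is its df.

\section{Kolmogorov-type tests in the general case}

\noindent We first note that (\ref{rep}) and Donsker's theorem identify the null limit law of $\sqrt nD_n$. It is the law of $\max_{0\le r\le1}g'(r/2)|\mathcal B(r)|$, where $\mathcal B$ is a standard Brownian motion.

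The maximum of $V$ on $\Delta$ is $d_*=1-2^{1-k}$, attained only at $(p,q)=(\frac12,0)$. As for the classical Kolmogorov statistic \cite{Ab}, the large deviations are governed by a one-dimensional minimization. Let $g^{-1}$ be the inverse of $g$ on $[0,\frac12]$. For $0<a<d_*$ put
\begin{gather*}
\mathcal L(p,q)=p\ln\frac{2p}{p+q}+q\ln\frac{2q}{p+q},\qquad\chi(p)=g^{-1}(g(p)-a),\\
h_D(a)=\min\big\{\mathcal L(p,\chi(p)):\ g^{-1}(a)\le p\le1-g^{-1}(a)\big\}.
\end{gather*}
Set also $h_D(0)=0$ and $h_D(d_*)=\frac12\ln2$.

\begin{theorem}\label{thD}
Let $k\ge2$ be fixed. The function $h_D$ is continuous and increasing on $[0,d_*]$ and analytic on $(0,d_*)$. For each compact subset of $(0,d_*)$ there are $c,C>0$ such that under $H_0$, for all $a$ in this subset and all large $n$,
$$
c\,e^{-nh_D(a)}\le\PP\big(D_n^{(k)}\ge a\big)\le C\,e^{-nh_D(a)}.
$$
Against any continuous $F$ the exact slope of $D_n^{(k)}$ is $2h_D(b_D)$.
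\end{theorem}

\begin{proof}
In the coordinates $(p,q)$ the set $G_a=\{V\ge a\}\subset\Delta$ is given by $g(p)\ge a$, $0\le q\le\chi(p)$. On it $q<p<1-q$. The function
$$
\omega(u)=\frac{g'(u)^2}{|g''(u)|}=\frac k{k-1}\,(1-u)^k\,\frac{(1-\rho^{k-1})^2}{1+\rho^{k-2}},\qquad\rho=\frac u{1-u},
$$
is symmetric about $\frac12$ and strictly decreasing on $[0,\frac12]$. Hence, with $q=\chi(p)$,
$$
\chi''(p)=\frac{g''(p)g''(q)}{g'(q)^3}\,\big(\omega(p)-\omega(q)\big)<0 .
$$
The function $\mathcal L$ is convex, and $\mathcal L_q<0$ for $q<p$. So $h_D(a)=\min_{G_a}\mathcal L$, and $\mathcal L(p,\chi(p))$ has a positive second derivative. Its first derivative tends to $-\infty$ and $+\infty$ at the two ends of the interval. The minimum is therefore attained at a unique interior point $(p_a,q_a)$, which is analytic in $a$ by the implicit function theorem. The formula $h_D(a)=\min_{G_a}\mathcal L$ also gives the monotonicity of $h_D$ and its limits at $0$ and $d_*$.

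Put $h=h_D(a)$, $r_a=p_a+q_a<1$, $\alpha=\ln(2p_a/r_a)>0$ and $\beta=\ln(2q_a/r_a)<0$. Then $\alpha p_a+\beta q_a=h$ and $\alpha+\beta\chi'(p_a)=0$. By concavity of $\chi$, we have $\alpha p+\beta q\ge h$ on $G_a$. Let $E_a$ be the event that $(P_j,N_j)/n\in G_a$ for some $j\le n$, and put $M_j=\alpha P_j+\beta N_j$. Since $e^\alpha+e^\beta=2$, the sequence $e^{M_j}$ is a martingale with mean one. The maximal inequality gives $\PP(E_a)\le e^{-nh}$.

For the lower bound let $d\tilde\PP=e^{M_n}d\PP$. Under $\tilde\PP$ the signs are i.i.d. and are positive with probability $p_a/r_a$. By Kolmogorov's inequality, the event $\max_{j\le n}|P_j-jp_a/r_a|\le\sqrt n$ has $\tilde\PP$-probability at least $3/4$. On this event $|M_j-jh/r_a|\le(\alpha-\beta)\sqrt n$ for all $j\le n$.

Let $\nu$ be the first $j$ with $M_j\ge nh+H$, where $0<H\le\sqrt n$. On the same event and for large $n$, we have $\nu=nr_a+O(\sqrt n)<n$. The point $(p,q)=(P_\nu,N_\nu)/n$ is then within $C_1/\sqrt n$ of $(p_a,q_a)$, with $C_1$ independent of $H$. Near $p_a$ we have $\alpha p+\beta\chi(p)\le h+C_2(p-p_a)^2$. Therefore
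$$
|\beta|\,(\chi(p)-q)\ge(H-C_2C_1^2)/n,
$$
and the choice $H=C_2C_1^2$ ensures $(p,q)\in G_a$. As $M_\nu\le nh+H+\alpha$, changing the measure back at time $\nu$ gives $\PP(E_a)\ge\frac34e^{-nh-H-\alpha}$. All constants are locally uniform in $a$.

By (\ref{rep}) and symmetry, $\PP(E_{a+C/n})\le\PP(D_n\ge a)\le2\PP(E_{a-C/n})$. The required bounds follow because $h_D$ is locally Lipschitz. The slope is obtained as in Corollary~\ref{corI}. For $b_D=d_*$ one uses that the $P$-value is at least $2^{-n/2}$. Indeed, the sequence $g_n(i/n)$ is non-negative, concave and symmetric, so $D_n$ is maximal when the first $\lfloor n/2\rfloor$ signs are positive.
\end{proof}

\section{Local efficiency as a function of the order}

\noindent Let $\mathcal F$ be the class of symmetric densities $f$ with finite Fisher information which are positive on an interval $(-x_0,x_0)$, $x_0\le\infty$, vanish outside it, and are continuously differentiable on $(0,x_0)$. Put $w=f\circ F^{-1}$, so that $w(1)=0$ and $I(f)=\int_0^1w'^2$. Conversely, $w$ determines $F$ through $F^{-1}(u)=\int_{1/2}^udv/w(v)$. Let
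$$
\phi_k(u)=u^{k-1}-(1-u)^{k-1},\qquad\psi_k(u)=k\int_{1/2}^u\phi_k=u^k+(1-u)^k-2^{1-k}.
$$
By \cite[Sections 4 and 5]{NA}, the slopes under $F(x-\theta)$ are equivalent, as $\theta\downarrow0$, to $\ell_k^I\theta^2$ and $\ell_k^D\theta^2$, where
\begin{equation}\label{ind}
\ell^I_k=\frac{4k^2}{v_k}\Big(\int_{1/2}^1\phi_kw\Big)^2,\qquad
\ell^D_k=\frac{2\max(\phi_kw)^2}{\max\,(1-u)\phi_k^2}.
\end{equation}
The expansions of $b_I$ and $b_D$ used there need only uniform continuity of $f$, which holds in $\mathcal F$. The maxima are taken over $[\frac12,1]$, and $4v_k$ is the limiting null variance of $\sqrt nI_n$:
\begin{equation}\label{vk}
v_k=\int_0^1\psi_k^2=\frac2{2k+1}\Big(1+\binom{2k}k^{-1}\Big)-\frac{2^{3-k}}{k+1}+4^{1-k}.
\end{equation}

The ranking of the orders depends on the tails of $f$, which we measure by
$$
\gamma(u)=\frac{d\ln w(u)}{d\ln(u(1-u))}=-\frac{u(1-u)w'(u)}{(2u-1)w(u)},\qquad\tfrac12<u<1 .
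$$
Our condition is
\begin{equation}\label{tail}
\gamma\ge0.78\ \text{ on }(\tfrac12,1),\qquad\gamma\ge0.8\ \text{ on }[\tfrac56,1).
\end{equation}
For the logistic law $\gamma=1$, and for the Laplace law $\gamma=u/(2u-1)\ge1$. For the Cauchy law $w=\pi^{-1}\sin^2\pi u$, and the product
$\sin\pi u=\pi u(1-u)\prod_{j\ge1}\big(1+\frac{u(1-u)}{j(j+1)}\big)$ shows that $\gamma\ge2$.

For the normal df $\Phi$ with density $\varphi$ we use the identities
\begin{align*}
\varphi(x)(2\Phi(x)-1)&=\frac x\pi\int_0^1e^{-x^2(1+t^2)/2}\,dt,\\
\Phi(x)(1-\Phi(x))&=\frac1\pi\int_0^1\frac{e^{-x^2(1+t^2)/2}}{1+t^2}\,dt,
\end{align*}
the second of which follows by integrating the first. They show that $\gamma(\Phi(x))=x\Phi(1-\Phi)/(\varphi(2\Phi-1))$ is the mean of $(1+t^2)^{-1}$ under the density on $[0,1]$ proportional to $e^{-x^2t^2/2}$. This mean increases with $x\ge0$, starting from $\pi/4>0.78$. At $x=0.95$ we have $\Phi=0.8289\ldots<5/6$ and $\varphi=0.2540\ldots$, which gives $\gamma>0.805$.

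So all four laws satisfy (\ref{tail}). The same is true of any $f\in\mathcal F$ whose tails are heavier than normal in the sense of van Zwet \cite{vZ}. This means that $F^{-1}\circ\Phi$ is convex on $(0,\infty)$, or equivalently that $\gamma$ is at least as large as for the normal law.

\begin{theorem}\label{thloc}
Let $\ell_k$ stand for either $\ell^I_k$ or $\ell^D_k$.

{\rm(a)} If $f\in\mathcal F$ satisfies {\rm(\ref{tail})}, then $\ell_2=\ell_3>\ell_4>\ell_5>\cdots$.

{\rm(b)} For each $k_0\ge4$ there is a log-concave $f\in\mathcal F$ with $\ell_3<\ell_4<\dots<\ell_{k_0}$ for both families of tests.

{\rm(c)} For each $f\in\mathcal F$, $\ell_k\to0$ as $k\to\infty$.
\end{theorem}

\begin{proof}
Orders 2 and 3 give the same tests, so let $k\ge3$. With $s=2u-1$ we have $2^{k-2}\phi_k=\sum_{i\ \rm odd}\binom{k-1}is^i$. Hence $\phi_k/(2\phi_{k+1})$ is the mean of $1-i/k$ under weights proportional to $\binom kis^i$, $i$ odd. At least two weights are present, so this mean strictly decreases in $s$. Thus
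\begin{equation}\label{mlr}
R_k=\phi_{k+1}/\phi_k\ \text{ is strictly increasing on }(\tfrac12,1],\qquad R_k(1)=1 .
\end{equation}

{\it Part (a), integral tests of orders 3, 4, 5.} Put $z=s^2$. Then $\phi_3=s$, $\phi_4=s(3+z)/4$ and $\phi_5=s(1+z)/2$. Let $\langle\cdot\rangle$ denote the mean under the law on $(0,1)$ proportional to $w\,dz$, and put $\bar z=\langle z\rangle$. Since $v_3=9/80$, $v_4=2843/20160$ and $v_5=2335/16128$,
\begin{equation}\label{345}
\ell_3^I:\ell_4^I:\ell_5^I=\frac1{252}:\frac{(3+\bar z)^2}{2843}:\frac{(1+\bar z)^2}{467}.
\end{equation}
Integrating $\frac d{dz}[z(1-z)w]=(1-(2+\gamma)z)w$ gives $\langle(2+\gamma)z\rangle=1$. As $w$ decreases, $\langle z{\bf 1}\{z<4/9\}\rangle\le2/9$. So (\ref{tail}) yields $1\ge2.8\,\bar z-0.02\cdot\frac29$, that is, $\bar z\le113/315$. Therefore
$$
(3+\bar z)^2<11.2811<\frac{2843}{252},\qquad
\Big(\frac{1+\bar z}{3+\bar z}\Big)^2\le\Big(\frac{214}{529}\Big)^2<0.164<\frac{467}{2843},
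$$
and $\ell^I_3>\ell^I_4>\ell^I_5$.

{\it Part (a), integral tests of orders $k\ge5$.} Let $w_0=(u(1-u))^{3/4}$. By (\ref{tail}), $w/w_0$ decreases on $(\frac12,1)$. By (\ref{mlr}) and Chebyshev's covariance inequality for the measure $\phi_kw_0\,du$ on this interval,
$$
\frac{\int\phi_{k+1}w}{\int\phi_kw}\le\frac{\int\phi_{k+1}w_0}{\int\phi_kw_0}.
$$
It is therefore enough to prove $\ell^I_{k+1}<\ell^I_k$, $k\ge5$, for $w=w_0$. Put $\mu_k=2^{k+3/2}\int_{1/2}^1\phi_kw_0$, so that $\ell_k^I=k^2\mu_k^2/(2\cdot4^kv_k)$. Multiply the identity
$$
\big(u^{k+3/4}(1-u)^{7/4}\big)'=\big[(k+\tfrac34)u^{k-1}-(k+\tfrac52)u^k\big]w_0
$$
by ${\rm sgn}(u-\frac12)$ and integrate over $[0,1]$. We get
\begin{equation}\label{rec}
(2k+5)\mu_{k+1}=(4k+3)\mu_k+4,\qquad\mu_1=0 .
\end{equation}
So all the quantities involved are rational. Their rounded values, computed from (\ref{vk}) and (\ref{rec}), are given in Table~\ref{tab}. They settle the cases $5\le k\le8$.

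\begin{table}[ht]\centering
\caption{Local indices of the integral tests for $w=w_0$.}\label{tab}
\medskip
\begin{tabular}{|c|ccccc|}\hline
$k$&5&6&7&8&9\\ \hline
$\mu_k$&3.11688&5.04589&8.24935&13.66999&22.97380\\
$v_k$&0.144779&0.137132&0.125804&0.114245&0.103718\\
$\ell_k^I$&0.8191&0.8159&0.8089&0.7987&0.7862\\ \hline
\end{tabular}
\end{table}

Let $k\ge9$. By (\ref{rec}) the sequence $\mu_k$ increases, so $\mu_k>20$ and
$$
\frac{(k+1)\mu_{k+1}}{2k\mu_k}<\frac{(k+1)(k+0.8)}{k(k+2.5)}<\frac{2k+1}{2k+2}<\Big(\frac{2k+1}{2k+3}\Big)^{1/2}.
$$
The middle inequality is equivalent to $0.2k^2-1.35k-0.8>0$. By (\ref{vk}),
$$
2^k\big(2-(2k+1)v_k\big)=8\,\frac{2k+1}{k+1}-2^{k+1}\binom{2k}k^{-1}-(2k+1)2^{2-k}.
$$
This lies in $(8,16)$, since $\binom{2k}k\ge2^k$. Hence $2-(2k+1)v_k$ decreases, which means that $v_{k+1}/v_k>(2k+1)/(2k+3)$. Together these bounds give $\ell^I_{k+1}<\ell_k^I$.

{\it Part (a), Kolmogorov-type tests.} Now put $\rho=(1-u)/u\in(0,1)$ and $\kappa_k=(1+\rho^{k-2})/(1-\rho^{k-1})$. The latter increases in $\rho$ and strictly decreases in $k$. We have
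\begin{align*}
u\big(\ln[(1-u)\phi_k^2]\big)'&=2(k-1)\kappa_k-1/\rho,\\
u\big(\ln[\phi_{k+1}w]\big)'&=k\kappa_{k+1}-\gamma\,(1/\rho-1).
\end{align*}
By the first line, $(1-u)\phi_k^2$ has a unique maximum point $u_k$, and $1/\rho\ge2(k-1)\kappa_k$ for $u\ge u_k$. Here $u_3=5/6$, and $u_k>6/7$ for $k\ge4$. So $\gamma\ge0.8$ on $[u_k,1)$.

The second line is negative on $[u_k,1)$. For $k=3$ this holds because $\rho\le1/5$ and $3\kappa_4\le195/62<3.2$. For $k\ge4$ it holds because
$$
0.8\,(1/\rho-1)\ge0.8\,(2k-3)\kappa_k\ge k\kappa_k>k\kappa_{k+1}.
$$
Thus $\phi_{k+1}w$ attains its maximum to the left of $u_k$. By (\ref{mlr}),
$$
\max\phi_{k+1}w<R_k(u_k)\max\phi_kw,\qquad
\max\,(1-u)\phi_{k+1}^2\ge R_k(u_k)^2\max\,(1-u)\phi_k^2,
$$
and $\ell^D_{k+1}<\ell^D_k$.

{\it Part (b).} Take $w=1-(2u-1)^{2N}$. This function is concave, so it defines a log-concave $f\in\mathcal F$. As $N\to\infty$, the indices (\ref{ind}) tend to
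$$
4\Big/\int_0^1\big(\psi_k/\psi_k(1)\big)^2\qquad\text{and}\qquad2\big/\max\,(1-u)\phi_k^2 .
$$
On $(\frac12,1)$ the ratio $\psi_k/\psi_k(1)$ is the df of the density proportional to $\phi_k$. By (\ref{mlr}), both this df and $\phi_k$ strictly decrease in $k\ge3$. So both limits strictly increase in $k$, and it suffices to take $N$ large.

{\it Part (c).} By the Cauchy--Schwarz inequality, $w(u)^2\le(1-u)\int_u^1w'^2=o(1-u)$ as $u\to1$. Since $\phi_k\le u^{k-1}$, we get $\int_{1/2}^1\phi_kw=o(k^{-3/2})$ and $\max\phi_kw=o(k^{-1/2})$. On the other hand $v_k\sim1/k$, and $(1-u)\phi_k^2\sim e^{-2}/k$ at $u=1-1/k$.
\end{proof}

The second half of (\ref{tail}) cannot be dropped. If $\gamma\equiv0.78$, then $\bar z=1/2.78$, and (\ref{345}) gives $\ell^I_4>\ell^I_3$.

\section{Integral tests under large shifts}

\noindent Among the three laws examined in \cite{NA}, the Cauchy law is the one for which raising the order costs the most local efficiency. The exact slopes show that this comparison does not persist away from the hypothesis.

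\begin{theorem}\label{thC}
Let $c_k(\theta)$ be the exact slope of $I_n^{(k+1)}$ against the standard Cauchy law shifted by $\theta$. There is an absolute constant $C_0>0$ such that for each fixed $k\ge3$
$$
c_k(\theta)=2\ln2-\frac{C_0+o(1)}{\big((k-1)\theta\big)^{1/3}},\qquad\theta\to\infty .
$$
In particular, $c_{k+1}(\theta)>c_k(\theta)$ for all sufficiently large $\theta$.
\end{theorem}

\begin{proof}
Let $\lambda\to\infty$. Along $x_\lambda$ we have $q'=(1+e^{2y_\lambda})^{-1}$, so $q=O(\lambda^{-1/2})$ by (\ref{ylow}). If $1-r=O(\lambda^{-1/2})$, the interval $[p,1-q]$ in (\ref{Vx}) shrinks to the point 1, where $|g''|=k(k-1)$. In this range, therefore, $y_\lambda(r)\sim\frac12\lambda\binom k2(1-r)^2$. Substitute $1-r=t(\lambda\binom k2)^{-1/2}$ in $K(x_\lambda)$. Dominated convergence, justified by (\ref{ylow}), gives
$$
\ln2-K(x_\lambda)\sim c_0\Big(\lambda\binom k2\Big)^{-1/2},\qquad c_0=\int_0^\infty\big[\ln2-L(\tanh(t^2/2))\big]dt .
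$$
Since $h_I'(a)=\lambda$, the derivative of $(\ln2-h_I(a))^3$ tends to $-3c_0^2/\binom k2$ as $a\to a_*$. Hence
$$
(\ln2-h_I(a))^3\sim3c_0^2\binom k2^{-1}(a_*-a).
$$

For the shifted Cauchy law write $x_F(r)=r-2q(r)$. Here $q(r)$ is the probability of $\{X_1<-t\}$, where $t$ is the upper $r$-quantile of $|X_1|$. We have $q(r)\le1/(\pi\theta)$. For fixed $r\in(0,1)$ we have $t=\theta+O(1)$, so $q(r)\sim1/(2\pi\theta)$. By dominated convergence,
\begin{align*}
a_*-b_I&=\int_0^1\big[g(r)-g(r-q(r))+g(q(r))\big]dr\\
&\sim\frac1{2\pi\theta}\int_0^1\big(g'(r)+g'(0)\big)dr=\frac k{2\pi\theta}.
\end{align*}
Corollary~\ref{corI} now gives the claim with $C_0=2(3c_0^2/\pi)^{1/3}$.
\end{proof}

\section{Discussion}

\noindent For each order, the exact slope against a given continuous alternative is now obtained from a uniquely solvable boundary problem for the integral test, and from a convex minimization in one variable for the Kolmogorov-type test. By (\ref{rep}), for fixed $k$ both statistics can be computed in $O(n)$ operations after sorting, so the order may be chosen on grounds of efficiency alone.

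The recommendation of \cite{NA} to use the lowest order is justified for small shifts of laws satisfying (\ref{tail}). The normal law lies close to the boundary of this class. For lighter tails, or for the integral tests under large Cauchy shifts, a higher order can be better.

Two questions are left open. We have not found the factor in front of the exponent in Theorem~\ref{thD}, which involves the overshoot of the walk $M_j$. Nor have we determined the best order at intermediate shifts, between the ranges covered by Theorems~\ref{thloc} and~\ref{thC}.

\end{document}
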